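\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{thrm}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Zon}{Z_{\mathrm{on}}}
\newcommand{\Zoff}{Z_{\mathrm{off}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\uS}{\underline{S}}

\begin{document}
\title{Tight Prophet Inequalities for Fractional Selection\\ under Two Packing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Bayrak, P{\i}nar and Vohra prove a $\frac{1}{K+1}$-prophet inequality for selecting a point of $\{q\ge0: Aq\le b\}$ one coordinate at a time, where $A$ is a nonnegative matrix with $K$ rows and the rewards are independent and nonnegative. The factor is tight for one constraint. We determine how far it can be improved for two: the best possible factor is exactly $\frac37$, rather than $\frac13$. If each column of $A$ may be random and is revealed together with its reward, independently across coordinates, the best possible factor for two constraints is exactly $\frac25$. In that model we also prove a $\frac{2}{K+3}$-prophet inequality for every $K$. The guarantees are obtained by evaluating the value function of the on-line problem at a randomly perturbed supply.

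\section{Introduction}

A decision maker who must commit resources before seeing all requests for them earns less than a prophet who sees the requests in advance. A prophet inequality states what fraction of the prophet's expected reward can nevertheless be secured. With a single resource and independent rewards, that fraction is $\frac12$ \citep{KS}.

\citet{BPV} study a version with $K$ divisible resources. Requests arrive in a known order. Each unit of service given to a request consumes a known vector of resources and earns a random reward. Service levels may be fractional and are restricted only by the $K$ resource constraints. They show that the prophet's interim allocation, scaled by $\frac1{K+1}$, can be implemented on-line.

We ask what the second constraint really costs. Their result places the answer between $\frac13$ and $\frac12$. The difficulty is that the resources are complements. A request that needs both is limited by the scarcer one, so the decision maker must keep the two in balance while serving requests that use them in arbitrary proportions.

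\citet{BPV} also introduce on-line polymatroids, whose constraints depend on the realized rewards. The counterpart for $K$ linear constraints lets the column of a request depend on its realization. We call this an \emph{on-line polyhedron}, and the original case a \emph{fixed polyhedron}. For independent requests with known, finitely supported distributions, nonnegative rewards and nonnegative columns, we prove the following.
\begin{itemize}
\item[(i)] A $\frac37$-prophet inequality for every fixed polyhedron with two constraints. No larger factor holds for all of them.
\item[(ii)] A $\frac25$-prophet inequality for every on-line polyhedron with two constraints. This factor is also best possible.
\item[(iii)] A $\frac2{K+3}$-prophet inequality for fixed and on-line polyhedra with $K$ constraints. This exceeds $\frac1{K+1}$ for every $K\ge2$.
\end{itemize}
It follows from (i) that $\frac37$ is also the largest uniform scaling of the prophet's interim allocation that is always implementable under two fixed constraints.

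The proofs average the optimal value function over a random supply. For (ii) and (iii), the supply is the prophet's expected future consumption plus noise with density proportional to $e^{-\|\xi\|_\infty}$. One integration by parts shows that this noise can serve a request for any mix of resources. For (i), we sort the requests into nested levels, use one random supply per level, and pool the far tail of the noise into a balanced stock. Pooling saves $\frac16$ of a unit of each resource, which is the difference between $\frac52$ and $\frac73$.

We review earlier work below. Section \ref{sec:model} contains the model and the smoothing identity, and Section \ref{sec:app} contains the prophet inequalities.

\textit{Literature Review.} The closest work is \citet{BPV}. For indivisible requests that use at most $L$ resources, the factor $\frac1{L+1}$ is due to \citet{MRST} and \citet{CCFPW}. Two constraints with coefficients in $\{0,1\}$ give a special case of prophet matching with edge arrivals, for which \citet{EFGT} and \citet{MMG} obtain guarantees between $\frac13$ and $0.35$. For divisible resources, \citet{OSS} prove a $\frac12$-prophet inequality for monotone concave valuations with diminishing returns. That condition excludes the complementarities studied here. When $K$ is large, standard concentration arguments give better factors than (iii), which is of interest only for few constraints.

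The number $\frac37$ is not new as an impossibility bound. For indivisible prophet matching, \citet{GW} showed that no factor above $\frac49$ is possible, and \citet{CCFPW} lowered this to $\frac37$. \citet{SV} give further bounds for general graphs. Our examples follow the usual pattern of this literature, in which cheap requests precede a rare and valuable one. We include them because the bounds must be checked against fractional policies on two resources. The main contribution is the matching guarantees, which hold for arbitrary nonnegative columns. That random columns can be strictly harder than fixed ones was shown for contention resolution by \citet{MMZ}.

Two of our tools are borrowed. The noise is the $K$-norm distribution of differential privacy \citep{HT}, in the $\ell_\infty$ form used by \citet{SU}. Replacing a reward by the best of a Poisson number of offers is a standard device; see, for example, \citet{Harb}.

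\section{Model}\label{sec:model}

There are $K$ resources with supplies $b_k>0$, and $n$ requests that arrive in the order $1,\dots,n$. Request $i$ has a reward $r_i\ge0$ and a column $a_i\in\R^K_+\setminus\{0\}$. The pairs $(r_i,a_i)$ are independent across requests and have known distributions with finite support. After observing $(r_i,a_i)$, the decision maker irrevocably chooses a service level $q_i\ge0$ and earns $r_iq_i$. In every realization, $\sum_i q_ia_i\le b$ must hold. As in \citet{BPV}, any upper bound on a service level counts as one of the $K$ constraints. This is the on-line polyhedron model. The polyhedron is {\bf fixed} if every $a_i$ is deterministic.

Let $\Zon$ be the optimal on-line expected reward, and let $\Zoff$ be the expected optimum in hindsight. By rescaling the rows and the service levels, we assume that
\[
b=\one=(1,\dots,1),\qquad \|a_i\|_\infty=1 .
\]
In particular, feasible service levels are at most one. We write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$. Exponential random variables have mean one unless stated otherwise.

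Let $\mathcal V$ be the set of functions on $\R^K_+$ that are minima of finitely many linear functions with nonnegative coefficients. Each $V\in\mathcal V$ is nondecreasing, Lipschitz, concave and positively homogeneous. For a finite measure $\nu$ on $\R^K_+$ with finite first moment, let $\langle\nu\rangle=\int p\,d\nu(p)$ be its total supply. Then
\begin{equation}\label{eq:jensen}
\int V\,d\nu\le V(\langle\nu\rangle).
\end{equation}

For a column $a$ and a reward $r$, define
\[
T_{a,r}V(p)=\max\{rq+V(p-qa):\ q\ge0,\ qa\le p\}.
\]
We write $T$ when $a$ and $r$ are clear. By linear programming duality, $T$ maps $\mathcal V$ to itself. It is monotone in $V$ and in $r$, and it satisfies $TV\ge V$, $TTV=TV$ and $T_{a,0}V=V$. Dynamic programming gives
\[
V_n=0,\qquad V_{i-1}=\E\big[T_{a_i,r_i}V_i\big]\in\mathcal V,\qquad \Zon=V_0(\one).
\]

\subsection{Smoothing}

Let $\xi$ have density $e^{-\|\xi\|_\infty}/K!$ on $\R^K_+$. Its largest coordinate has a Gamma distribution with mean $K$. Given that coordinate, the others are uniform below it. Hence
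\[
\E[\xi]=\tfrac{K+1}{2}\,\one .
\]
Given a column $a$, define
\[
z=\max\{q:\ qa\le\xi\},\qquad \alpha=a^{(k)},
\]
where $a^{(k)}$ is the entry of $a$ in the row $k$ for which $\xi_k$ is largest. The next lemma evaluates the rule that serves the request at level $z$ with probability $\alpha$.

\begin{lemma}\label{lem:smooth}
Let $V\in\mathcal V$, $B\in\R^K_+$ and $S=B+\xi$. For every column $a$ and reward $r$,
\begin{equation}\label{eq:point}
(TV-V)(S)\ \ge\ \alpha\big(rz+V(S-za)-V(S)\big).
\end{equation}
The right-hand side has expectation $r-a\cdot\E[\nabla V(S)]$.
\end{lemma}
\begin{proof}
The inequality holds because $za\le S$, $0\le\alpha\le1$ and $TV\ge V$.

For the expectation, condition on $\xi^0=\xi-za$. Then $z$ has a density $\psi(q)$ on $[0,\infty)$ proportional to $e^{-\|\xi^0+qa\|_\infty}$. The derivative of $\|\xi^0+qa\|_\infty$ in $q$ is $\alpha$ almost everywhere, so $\psi'=-\alpha\psi$. The function
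\[
f(q)=rq+V(B+\xi^0)-V(B+\xi^0+qa)
\]
is Lipschitz and vanishes at zero, and $\psi$ decays exponentially. Integration by parts gives $\int f\alpha\psi=\int f'\psi$. Averaging over $\xi^0$ proves the claim.
\end{proof}

\section{Applications}\label{sec:app}

We begin with on-line polyhedra, for which Lemma \ref{lem:smooth} is all that is needed.

\subsection{On-line Polyhedra}

\begin{thrm}\label{thm:online}
For every on-line polyhedron with $K$ constraints and independent requests, $\Zon\ge\frac2{K+3}\Zoff$. For $K=2$, the factor $\frac25$ is best possible.
\end{thrm}
\begin{proof}
Let $W_i\in[0,1]$ be the prophet's interim allocation to request $i$, that is, its expected service level given $(r_i,a_i)$. Put
\[
B_i=\sum_{j>i}\E[W_ja_j],\qquad \bar V_i(B)=\E[V_i(B+\xi)],\qquad y_i=\E[\nabla V_i(B_{i-1}+\xi)].
\]
Then $B_0\le\one$ and $\Zoff=\sum_i\E[W_ir_i]$. Since $TV_i\ge V_i$ and $W_i\le1$, Lemma \ref{lem:smooth} gives
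\begin{align*}
\bar V_{i-1}(B_{i-1})-\bar V_i(B_{i-1})
&\ge\E\big[W_i\,(T_{a_i,r_i}V_i-V_i)(B_{i-1}+\xi)\big]\\
&\ge\E[W_ir_i]-y_i\cdot(B_{i-1}-B_i).
\end{align*}
By concavity, $\bar V_i(B_{i-1})-\bar V_i(B_i)\ge y_i\cdot(B_{i-1}-B_i)$. Add these two inequalities and sum over $i$ to obtain
\[
\Zoff\le\bar V_0(B_0)\le V_0(B_0+\E[\xi])\le\tfrac{K+3}2\,V_0(\one).
\]

For tightness, let $K=2$ and consider four requests. The first two have reward $\frac12$ and columns $(1,0)$ and $(0,1)$. The third has reward $1$, and its column is $(1,0)$ or $(0,1)$ with equal probability.\footnote{To make the column a function of the reward, write the second outcome as reward $2$ with column $(0,2)$.} The fourth has column $(1,1)$, and reward $1/\varepsilon$ with probability $\varepsilon$ and zero otherwise. Then
\[
V_3(p)=\min\{p_1,p_2\},\qquad V_2(p)=V_1(p)=V_0(p)=\tfrac12(p_1+p_2),
\]
so $\Zon=1$. The prophet can serve the fourth request when its reward is positive. Otherwise she serves the third and sells the other resource for $\frac12$. Hence $\Zoff\ge1+\frac32(1-\varepsilon)$, which tends to $\frac52$.
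\end{proof}

The guarantee survives if bounds $q_i\le\bar q_i\le1$ are added to the $K$ constraints. Restrict the decision maker at supply $p\le\one$ to service levels with $q_ia_i\le\bar q_ip$, which respect these bounds. By concavity, the restricted operator raises $V$ by at least $\bar q_i(TV-V)$. Since $W_i\le\bar q_i$, the same proof applies.

\subsection{Two Fixed Constraints}

From now on, $K=2$ and the polyhedron is fixed. We first show what cannot be achieved.

\begin{prop}\label{prop:example}
No factor larger than $\frac37$ holds for all fixed polyhedra with two constraints, even if all coefficients are $0$ or $1$.
\end{prop}
\begin{proof}
For $j=1,\dots,N$, let $\omega_j=\frac{2j}{N(N+1)}$ and $\gamma_j=\sum_{l\le j}\omega_l=\frac{j(j+1)}{N(N+1)}$. Request $j$ has column $(1,0)$ if $j$ is odd and $(0,1)$ if $j$ is even. With probability $\frac2{j+1}$ it is active and has reward
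\[
\rho_j=1-\sum_{\substack{j<l\le N\\ l-j\text{ odd}}}\omega_l=\frac12\Big(1+\frac{j^2}{N^2}\Big)+O\Big(\frac1N\Big).
\]
Otherwise its reward is zero. Request $N+1$ has column $(1,1)$, and reward $1/\varepsilon$ with probability $\varepsilon$ and zero otherwise.

We claim that, with $\gamma_0=0$,
\[
V_j(p)=\gamma_j\min\{p_1,p_2\}+\sum_{j<l\le N}\omega_l\,a_l\cdot p\qquad\text{for }0\le j\le N.
\]
This holds for $j=N$. Suppose it holds for $j$. The reward $\rho_j$ exceeds the linear coefficient of the resource used by $j$ by exactly $\gamma_j$. Therefore $T_{a_j,\rho_j}$ replaces the term $\gamma_j\min\{p_1,p_2\}$ by $\gamma_j\,a_j\cdot p$. Since $\frac{2}{j+1}\gamma_j=\omega_j$, the claim follows for $j-1$. Thus $\Zon=1$.

The probability that none of the requests $j+2,j+4,\ldots\le N$ is active is a telescoping product of terms $\frac{l-1}{l+1}$, equal to $j/N+O(1/N)$. For each resource, the index of the last active request, divided by $N$, therefore converges in distribution to a uniform variable on $[0,1]$. Its expected reward tends to $\frac12(1+\frac13)=\frac23$. The prophet can serve request $N+1$ when its reward is positive, and these two requests otherwise. Hence $\Zoff\ge1+(1-\varepsilon)(\frac43-o(1))$, which approaches $\frac73$.
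\end{proof}

The matching guarantee requires four lemmas. Lemma \ref{lem:levels} bounds the prophet's value. Lemma \ref{lem:drift} bounds the change in a potential, and Lemmas \ref{lem:calculus} and \ref{lem:balanced} control the remainder in that bound.

We first pass to continuous time. Both $\Zon$ and $\Zoff$ are continuous in the probabilities, so we may assume that each reward is zero with positive probability. For each positive value $r$ of $r_i$, create a {\bf stream} with column $a_i$, reward $r$ and duration
\[
\ln\frac{\Pr[r_i\le r]}{\Pr[r_i<r]}.
\]
Place the streams consecutively on an interval $[0,\Lambda]$, ordered by request and, within a request, by decreasing reward. Let $a(t)$ and $r(t)$ be the column and reward at time $t$. Each point of a unit-rate Poisson process on $[0,\Lambda]$ is an offer of the reward at that time. The best offer among the streams of request $i$, taken to be zero if there is none, has the law of $r_i$.

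For $t$ in a stream of request $i$, let $V^t=\E[T_{a_i,\rho}V_i]$, where $\rho$ is the best offer of request $i$ after time $t$. Then $V^t\in\mathcal V$ is continuous in $t$, with $V^0=V_0$ and $V^\Lambda=0$. If the current stream ends at $t_1$ and $T=T_{a(t),r(t)}$, then
\[
V^t=e^{t-t_1}V^{t_1}+(1-e^{t-t_1})\,TV_i .
\]
Also $V_i\le V^t\le TV_i$, so $TV^t=TV_i$. Consequently, inside each stream,
\begin{equation}\label{eq:flow}
-\frac{d}{dt}V^t=TV^t-V^t .
\end{equation}

\begin{lemma}\label{lem:levels}
Each time $t$ can be given a level $x(t)\ge0$, increasing within each stream, such that
\[
\int_{\{t:\,x(t)\le x\}}a(t)\,dt\le x\one\quad\forall x\ge0,
\qquad\text{and}\qquad
\Zoff\le\int_0^\Lambda r(t)e^{-x(t)}\,dt .
\]
\end{lemma}
\begin{proof}
In this proof $j$ indexes streams. For a set $J$ of streams, let
\[
\val(J)=\max\Big\{\sum_{j\in J}r_jq_j:\ \sum_{j\in J}q_ja_j\le\one,\ q\ge0\Big\}.
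\]
Increase $x$ from zero. Let $J_x$ be the set of streams that are not yet completely labelled. Choose a basic optimal solution $q$ for $J_x$, and keep it until $J_x$ changes. Label stream $j$ from left to right at speed $q_j$, giving each instant the current value of $x$. After finitely many changes, every stream is labelled. The first assertion follows from the feasibility of $q$. By construction,
\[
\int_0^\Lambda r(t)e^{-x(t)}dt=\int_0^\infty e^{-x}\val(J_x)\,dx .
\]

We claim that, for every $R\subseteq J_x$,
\begin{equation}\label{eq:marg}
\sum_jq_j\big(\val(R\cup\{j\})-\val(R)\big)\le\val(J_x)-\val(R).
\end{equation}
If at most one term of the sum is positive, this follows from $q_j\le1$. Otherwise, as $q$ is basic, it has exactly two positive entries and $\sum_jq_ja_j=\one$. Let $y$ be an optimal dual solution for $R$. Service levels are at most one, so
\[
\val(R\cup\{j\})-\val(R)\le(r_j-y\cdot a_j)^+ .
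\]
The left side is positive for both streams in the support of $q$. Hence the sum in \eqref{eq:marg} is at most $\sum_jq_j(r_j-y\cdot a_j)=\val(J_x)-y\cdot\one$, which proves the claim.

Now let $R_x$ be the random set of streams with an offer in their unlabelled part, and let $G(x)=\E[\val(R_x)]$. Then $G(0)=\Zoff$, and $G$ is eventually zero. The derivative of $G$ with respect to the unlabelled duration of stream $j$ is $\E[\val(R_x\cup\{j\})-\val(R_x)]$. Thus \eqref{eq:marg} gives $-G'\le\val(J_x)-G$, or $-(e^{-x}G)'\le e^{-x}\val(J_x)$. Integrating completes the proof.
\end{proof}

Next we define the potential of a level. Let $\zeta_1,\zeta_2$ be independent exponential variables. A change of variables shows that
\[
\xi=\zeta+\min\{\zeta_1,\zeta_2\}\one
\]
has the density $\frac12e^{-\|\xi\|_\infty}$ of Section \ref{sec:model}. For a level $x\ge0$ and a vector $X\in[0,x]^2$ of past consumption, put
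\[
S=x\one-X+\xi,\qquad H=\{\zeta\ge X\},\qquad c=\Pr[H]=e^{-X_1-X_2},\qquad D=\tfrac12e^{-2x}.
\]
Write $\E_H$ for expectation conditional on $H$.

Given $H$, the coordinates of $\eta=\zeta-X$ are again independent exponentials. Therefore $\Delta=\eta_1-\eta_2$ has density $\frac12e^{-|\Delta|}$, and $Y=2\min\{\eta_1,\eta_2\}$ is exponential and independent of $\Delta$. On $H$ we have $S=\uS+Y\one$, where
\begin{equation}\label{eq:bottom}
\uS=(\Delta^+,\Delta^-)+\big(x+\min\{X_1+\Delta^+,\,X_2+\Delta^-\}\big)\one .
\end{equation}
In particular, the two coordinates of $\E_H[S]$ are equal. Define
\[
P=c\,\E_H[S_1]-D,\qquad \Psi_x(V,X)=\E[V(S)]-c\,\E_H[V(S)]+P\,V(\one).
\]
Outside $H$, this potential evaluates $V$ at the random supply $S$. The supply on $H$ is pooled, and an amount $D$ of each resource is withheld from the pool.

We have $P>0$, because $c\ge2D$ and $\E_H[S_1]\ge\frac32$. Thus $\Psi_x$ is linear and monotone in $V$. It is also symmetric in the two resources, and
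\begin{equation}\label{eq:start}
\Psi_x(V,0)=\big(x+\tfrac32-\tfrac12e^{-2x}\big)V(\one).
\end{equation}

By symmetry, it suffices to consider a column $a=(1,\theta)$ with $0\le\theta\le1$. Let $\delta=1-\theta$. Take $z$ and $\alpha$ as in Lemma \ref{lem:smooth}. On $H$, we have $\alpha=\theta$ if $\Delta<X_2-X_1$, and $\alpha=1$ otherwise. Define a number $s$ and a measure $\nu$ on $\R^2_+$ by
\[
s=c\,\E_H[\alpha z],\qquad \int f\,d\nu=c\,\E_H\big[\alpha f(S-za)+(1+\theta-\alpha)f(\uS)\big].
\]
They describe the service that the pool must provide and the supplies that it must release. Let $\partial$ denote differentiation with respect to $X$ in the direction $a$, with $x$ and $V$ held fixed.

\begin{lemma}\label{lem:drift}
For $V\in\mathcal V$ and $T=T_{a,r}$,
\begin{multline}\label{eq:drift}
\Psi_x(TV-V,X)-\partial\Psi_x(V,X)\\
\ge r+P\,(TV-V)(\one)-rs-\int V\,d\nu-(\partial P)V(\one).
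\end{multline}
Moreover,
\begin{equation}\label{eq:conserve}
\langle\nu\rangle=-(\partial P)\one-sa,\qquad
-\partial P-P=c\,\E_H\big[\theta\uS_1-(1-\alpha)\big]+D .
\end{equation}
\end{lemma}
\begin{proof}
We have $\partial c=-(1+\theta)c$. By \eqref{eq:bottom}, $\partial\uS=(1+\theta-\alpha)\one$ for almost every fixed $\Delta$. For a Lipschitz function $f$, integration by parts shows that the derivative of $\E[f(p+Y\one)]$ in the direction $\one$ is $\E[f(p+Y\one)]-f(p)$. Combining these facts,
\begin{equation}\label{eq:hole}
\partial\big(c\,\E_H[f(S)]\big)=-c\,\E_H\big[\alpha f(S)+(1+\theta-\alpha)f(\uS)\big].
\end{equation}
Take $f$ to be either coordinate. The left side is then $\partial P$, which gives the first identity in \eqref{eq:conserve}. The second follows on substituting $S_1=\uS_1+Y$, since $Y$ has mean one and is independent of $\alpha$.

Taking $f=V$ in \eqref{eq:hole} gives
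\[
-\partial\Psi_x=a\cdot\E[\nabla V(S)]-c\,\E_H\big[\alpha V(S)+(1+\theta-\alpha)V(\uS)\big]-(\partial P)V(\one).
\]
Apply \eqref{eq:point} outside $H$, and use the expectation computed in Lemma \ref{lem:smooth}:
\begin{multline*}
\Psi_x(TV-V,X)\ge r-a\cdot\E[\nabla V(S)]\\
-c\,\E_H\big[\alpha\big(rz+V(S-za)-V(S)\big)\big]+P\,(TV-V)(\one).
\end{multline*}
The sum of the last two displays is \eqref{eq:drift}.
\end{proof}

We will show that the terms after $r$ in \eqref{eq:drift} have a nonnegative sum once they are averaged over levels. This rests on an elementary inequality. Let $U$ be exponential and let $\ell(y)=\delta y^++\theta y^-$. For $\theta\in(0,1]$ and $\kappa\ge0$, define
\[
\Gamma(x,\beta)=(1+\kappa)\,\theta\,e^{\beta-2(x-\beta)\delta/\theta}+\E\big[\ell(2x-\kappa\beta-\kappa U)\big].
\]
This function is jointly convex in $(x,\beta)$.

\begin{lemma}\label{lem:calculus}
If $x\ge\frac13$ and $0\le\beta\le x$, then $\Gamma(x,\beta)\ge\theta$.
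\end{lemma}
\begin{proof}
By continuity we may assume $\kappa>0$. Let $h=2x-\kappa\beta$. We use the standard bound
\begin{equation}\label{eq:log}
\ln y\ge\frac{2(y-1)}{y+1}\qquad\forall y\ge1 .
\end{equation}

\textbf{Case 1 ($\kappa<2$).} Here $h\ge2(x-\beta)$ and $h\ge(2-\kappa)/3>0$. Put
\[
w=\frac h\kappa,\qquad u=\frac{h\delta}\theta,\qquad g=1-\frac{1-e^{-w}}w\in(0,1).
\]
The second bound on $h$ says that $\kappa\ge2/(1+3w)$. We have $\E[(h-\kappa U)^+]=hg$ and $\E[(h-\kappa U)^-]=\kappa e^{-w}$. Hence
\[
\frac\Gamma\theta\ge(1+\kappa)e^{-u}+gu+\kappa e^{-w}\ge g+g\ln\frac1g+g\ln(1+\kappa)+\kappa e^{-w},
\]
where the last step minimizes over all real $u$. Substitute the lower bound on $\kappa$ and apply \eqref{eq:log} to both logarithms:
\begin{equation}\label{eq:onevar}
\frac\Gamma\theta-1\ge\frac{2g}{2+3w}+\frac{2e^{-w}}{1+3w}-\frac{(1-g)^2}{1+g}.
\end{equation}

Let $M=6+4w+w^2$. The coefficient of $w^k$ in $(6-2w)e^w$ is $(6-2k)/k!$, so $(6-2w)e^w\le M$. Therefore
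\[
e^{-w}\ge\frac{6-2w}M,\qquad g\ge\frac{w(w+3)}M .
\]
The right side of \eqref{eq:onevar} is increasing in $g\in[0,1]$ and in $e^{-w}$. It is thus at least its value at these lower bounds, which is
\[
\frac{12w^5+49w^4+43w^3-100w^2+24w+72}{M(2+3w)(1+3w)(6+7w+2w^2)} .
\]
This is positive, because $49w^4+64\ge112w^2$.

\textbf{Case 2 ($\kappa\ge2$ and $\kappa\delta\le\theta$).} Put $u=2(x-\beta)\delta/\theta$. Since $\ell(y)\ge\delta y$,
\[
\frac{\E[\ell(h-\kappa U)]}\theta\ge\frac{2x\delta}\theta-\frac{\kappa\delta}\theta(1+\beta)\ge u-1-\beta .
\]
Also $(1+\kappa)e^{\beta-u}\ge e^{1+\beta-u}\ge2+\beta-u$. Adding gives $\Gamma/\theta\ge1$.

\textbf{Case 3 ($\kappa\ge2$ and $\kappa\delta>\theta$).} Let $I$ be the indicator of $U>\ln(1/\delta)$, so that $\E[I]=\delta$. For every $y$ we have $\ell(y)\ge(\delta-I)y$. Using \eqref{eq:log},
\[
\Gamma\ge\E[(\delta-I)(h-\kappa U)]=\kappa\delta\ln\frac1\delta\ge\frac{2\kappa\delta}{1+\delta}\,\theta .
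\]
Finally, $2\kappa\delta\ge\theta+2\delta=1+\delta$.
\end{proof}

Fix $x_0\ge0$ and a measurable choice of $X\in[0,x]^2$ for each level $x\ge x_0$. A bar denotes integration over these levels with weight $e^{-x}$. For example, $\bar P=\int_{x_0}^\infty e^{-x}P\,dx$ and $\bar\nu=\int_{x_0}^\infty e^{-x}\nu\,dx$. The next lemma finds a large part of $\bar\nu$ that holds equal amounts of the two resources.

\begin{lemma}\label{lem:balanced}
Let $\mu=(-\overline{\partial P}-\bar P)^+$. There is a measure $\nu'$ with $0\le\nu'\le\bar\nu$ and $\langle\nu'\rangle=\mu\one$.
\end{lemma}
\begin{proof}
We may assume $\mu>0$. The set $\{\langle\nu'\rangle:0\le\nu'\le\bar\nu\}$ is compact and convex, and its support function is $y\mapsto\int(y\cdot p)^+d\bar\nu(p)$. If it does not contain $\mu\one$, some $y$ satisfies
\[
\mu(y_1+y_2)>\int(y\cdot p)^+d\bar\nu(p)\ge0 .
\]
We can then normalize $y$ to be $(1+\kappa,-\kappa)$. With $L(p)=p_1+\kappa(p_1-p_2)$, it therefore suffices to prove
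\begin{equation}\label{eq:goal}
\int L^+d\bar\nu+\overline{\partial P}+\bar P\ge0\qquad\forall\kappa\in\R .
\end{equation}
By \eqref{eq:conserve}, $\int L^+d\bar\nu\ge\int L\,d\bar\nu=\int p_1\,d\bar\nu-\kappa\delta\bar s$. For $\kappa<0$, this is at least the value of $\int L^+d\bar\nu$ at $\kappa=0$. So assume $\kappa\ge0$.

Consider one level $x$, and let $\sigma=\int L^+d\nu+\partial P+P$. Since $\E_H[\Delta]=0$, we have $\E_H[\uS_1]=\E_H[L(\uS)]$. The second identity in \eqref{eq:conserve} then gives
\begin{equation}\label{eq:sigma}
\sigma+D=c\,\E_H\Big[\alpha L(S-za)^++(1-\alpha)\big(1+L(\uS)^+\big)+\theta L(\uS)^-\Big].
\end{equation}
Every term in the bracket is nonnegative. Put
\[
\beta=(X_1-X_2)^+,\qquad m=\tfrac12ce^{-\beta},\qquad v=x-X_1\ge0 .
\]
Since $X_2+\beta=\max\{X_1,X_2\}\le x$, we have $m\ge De^{v}$. We bound the contributions of two disjoint events to \eqref{eq:sigma}.

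On the event $\Delta<-\beta$, we have $\alpha=\theta$. Conditionally, $\Delta=-\beta-U$ with $U$ exponential, and \eqref{eq:bottom} gives $L(\uS)=2x-v-\kappa\beta-\kappa U$. This event contributes at least
\[
m\Big(\delta+\E\big[\ell(2x-v-\kappa\beta-\kappa U)\big]\Big).
\]
If $\theta=0$, this is at least $D$. Then $\sigma\ge0$ at every level, and \eqref{eq:goal} follows. Assume from now on that $\theta>0$.

On the event $\Delta>0$, \eqref{eq:bottom} gives $\xi_2\le2X_2+Y$, so $z\le(2X_2+Y)/\theta$. The first coordinate minus the second equals $\Delta-\delta z$ for $S-za$, and equals $\Delta$ for $\uS$. Also $L(p)\ge(1+\kappa)(p_1-p_2)$ on $\R_+^2$. Hence both $L(S-za)^+$ and $L(\uS)^+$ are at least
\[
(1+\kappa)\big(\Delta-(2X_2+Y)\delta/\theta\big)^+ .
\]
We have $\E_H[(\Delta-y)^+]=\frac12e^{-y}$ for $y\ge0$, and $\E[e^{-Y\delta/\theta}]=\theta$. This event therefore contributes at least
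\[
\tfrac12c\,(1+\kappa)\,\theta\,e^{-2X_2\delta/\theta}\ \ge\ m\,(1+\kappa)\,\theta\,e^{\beta-2(x-\beta)\delta/\theta}.
\]

Write the sum of the two contributions as $mC$. Then $C\ge\delta$. Since $\ell(y-v)\ge\ell(y)-\delta v$, we also have $C+\delta v\ge\delta+\Gamma(x,\beta)$. Thus
\[
\sigma+D\ge mC\ge D(1+v)C\ge D(C+\delta v)\ge D\big(\delta+\Gamma(x,\beta)\big),
\]
that is, $\sigma\ge D\,(\Gamma(x,\beta)-\theta)$.

The left side of \eqref{eq:goal} is now at least
\[
\frac12\int_{x_0}^\infty e^{-3x}\big(\Gamma(x,\beta(x))-\theta\big)\,dx .
\]
Under the probability density proportional to $e^{-3x}$ on $[x_0,\infty)$, the mean of $x$ is $x_0+\frac13$. The mean of $\beta(x)$ lies between zero and this number. By Jensen's inequality and Lemma \ref{lem:calculus}, the integral is nonnegative.
\end{proof}

We can now prove the main result.

\begin{thrm}\label{thm:fixed}
For every fixed polyhedron with two constraints and independent nonnegative rewards, $\Zon\ge\frac37\Zoff$. The factor $\frac37$ is best possible.
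\end{thrm}
\begin{proof}
Take the levels of Lemma \ref{lem:levels}, and define
\[
X(x,t)=\int_{\{\tau\le t:\ x(\tau)\le x\}}a(\tau)\,d\tau\in[0,x]^2,\qquad
\Phi(t)=\int_0^\infty e^{-x}\,\Psi_x\big(V^t,X(x,t)\big)\,dx .
\]
Then $\Phi(\Lambda)=0$, and \eqref{eq:start} gives
\[
\Phi(0)=\big(1+\tfrac32-\tfrac16\big)\Zon=\tfrac73\Zon .
\]
By \eqref{eq:flow} and \eqref{eq:hole}, the function $t\mapsto\Psi_x(V^t,X(x,t))$ is Lipschitz with constant $O(1+x)$. So $\Phi$ is Lipschitz and can be differentiated under the integral for almost every $t$.

Fix such a $t$ inside a stream. Write $V=V^t$, $r=r(t)$ and $x_0=x(t)$, and assume by symmetry that $a=a(t)=(1,\theta)$. At levels $x<x_0$, the vector $X$ does not move. By \eqref{eq:flow} and monotonicity, $\Psi_x$ is nonincreasing there. At levels $x>x_0$, the vector $X$ moves with velocity $a$, so $\Psi_x$ decreases at the rate on the left side of \eqref{eq:drift}. Therefore
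\begin{equation}\label{eq:total}
-\Phi'(t)\ge re^{-x_0}+\bar P\,(TV-V)(\one)-r\bar s-\int V\,d\bar\nu-\overline{\partial P}\,V(\one).
\end{equation}

Take $\mu$ and $\nu'$ from Lemma \ref{lem:balanced}, and put $P_0=-\overline{\partial P}-\mu$. By the definition of $\mu$, we have $P_0\le\bar P$. By \eqref{eq:conserve},
\[
P_0\one-\bar sa=\langle\bar\nu-\nu'\rangle\ge0 .
\]
Thus $P_0\ge0$, and the service level $\bar s$ is feasible at the supply $P_0\one$. Apply \eqref{eq:jensen} to $\bar\nu-\nu'$ and to $\nu'$:
\[
r\bar s+\int V\,d\bar\nu\le r\bar s+V(P_0\one-\bar sa)+\mu V(\one)\le P_0\,TV(\one)+\mu V(\one).
\]
Substituting in \eqref{eq:total},
\[
-\Phi'(t)\ge re^{-x_0}+(\bar P-P_0)(TV-V)(\one)\ge r(t)e^{-x(t)} .
\]
Integrate over $t$ and use Lemma \ref{lem:levels} to conclude that $\frac73\Zon\ge\Zoff$. Tightness is Proposition \ref{prop:example}.
\end{proof}

\subsection{Interim Allocations}

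Following \citet{BPV}, call an interim allocation $\mathbf Q\ge0$ {\bf implementable} if some on-line policy gives each request $i$ an expected service level of at least $Q_i(r_i)$, conditional on each value of $r_i$. Theorem \ref{thm:fixed} identifies the exact reach of their scaling method under two constraints.

\begin{Corollary}
Let $\mathbf W$ be the interim allocation of a feasible off-line rule, for a fixed polyhedron with two constraints and independent rewards. Then $\frac37\mathbf W$ is implementable. No larger constant has this property in all such instances.
\end{Corollary}
\begin{proof}
The implementable allocations form a downward closed polytope in the nonnegative orthant. If $\frac37\mathbf W$ lies outside it, there are weights $\rho_i(r_i)\ge0$ such that
\[
\max_{\mathbf Q\text{ implementable}}\ \sum_i\E[\rho_i(r_i)Q_i(r_i)]<\frac37\sum_i\E[\rho_i(r_i)W_i(r_i)].
\]
Consider the instance with the independent rewards $\rho_i(r_i)$. The left side is at least its on-line value, and the right side is at most $\frac37$ of its off-line value. This contradicts Theorem \ref{thm:fixed}. A larger constant would contradict Proposition \ref{prop:example}.
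\end{proof}

\section{Concluding Remarks}
For fractional selection with independent requests, a second packing constraint lowers the optimal factor from $\frac12$ to $\frac37$. Revealing the columns on-line lowers it further to $\frac25$. In both models, the columns $(1,0)$, $(0,1)$ and $(1,1)$ already give the worst case. Our guarantees concern the optimal dynamic program, and we make no claim about running time. We have not determined the optimal factors for $K\ge3$, nor whether $\frac37$ remains valid when individual upper bounds are added to two fixed constraints.

\end{document}
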